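# Compression with Frames: The Exact High-Rate Tradeoff Between Redundancy and Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A frame can be used for compression by describing a signal through discrete coefficients, which are entropy coded separately and combined linearly at the decoder. This paper determines the best high-rate performance of such codes for every i.i.d. source with finite variance and finite differential entropy. The frame, the coefficient alphabets, the dimension and the encoder are all arbitrary. If the Shannon lower bound is $R$ and there are at most $\rho$ frame vectors per dimension, the least possible rate is $R+\Xi((\rho-1)R)+o(1)$, where $\Xi$ is an explicit function computed from a truncated Gaussian density.

In particular, no basis improves on scalar quantization at high rate, even with an exhaustive search at the encoder. The 1.53 dB loss of scalar quantization disappears exactly when $(\rho-1)R\to\infty$. The lower bound rests on a new product inequality for Gaussian envelopes, which also gives a sharp bound on the mean-squared error of a lattice in terms of its dual.

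**Keywords:** entropy coding, frames, lattice quantization, rate–distortion, restricted invertibility, space-filling loss, transform coding, Wills functional

## 1 Introduction

### 1.1 Compression with a Frame

Let $x\in\mathbb R^N$ have i.i.d. components with mean zero, variance one and finite differential entropy $h_0$. A *frame code* consists of a matrix $\Phi$ with columns $\varphi_1,\dots,\varphi_M\in\mathbb R^N$ and a countably valued random vector $\alpha\in\mathbb R^M$, jointly distributed with $x$. The reconstruction is $\hat x=\Phi\alpha$. The distortion and rate are
$$
\frac1N\mathbf E\|x-\hat x\|^2\qquad\text{and}\qquad \frac1N\sum_{i=1}^M H(\alpha_i).
$$
The encoder that produces $\alpha$ from $x$ may be nonlinear or randomized, and $\Phi$ may be arbitrarily ill conditioned. Logarithms are natural.

For $\rho\ge1$, let $\mathcal R(D,\rho)$ be the infimum of the rates of all frame codes, in all dimensions, with $M\le\rho N$ and distortion at most $D$. The benchmark is the Shannon lower bound
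$$
R=R(D)=h_0-\tfrac12\log(2\pi eD),
$$
which differs from the rate–distortion function by $o(1)$ as $D\to0$ [15].

The main result is that, uniformly in $\rho\ge1$,
$$
\mathcal R(D,\rho)=R+\Xi\big((\rho-1)R\big)+o(1)\qquad\text{as }D\to0. \tag{1}
$$
The function $\Xi$ does not depend on the source. It decreases from $\Xi(0)=\frac12\log(\pi e/6)$ to $\Xi(\infty)=0$.

### 1.2 Connections to Sparse Approximation and to Practice

Fletcher, Rangan, Goyal and Ramchandran [6] bounded how well any frame of a given size can sparsely approximate a white Gaussian signal. They proposed finding corresponding negative results for encoding. They expected such results to show that frames help in compression only for signal classes that they represent very sparsely.

Formula (1) settles this question at high rate for separately coded coefficients. The expected negative result holds when $\rho-1=o(1/R)$. It fails as soon as $\rho-1$ is of order $1/R$, even for white Gaussian signals.

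The model describes a compression format that fixes a linear synthesis transform and one entropy code per coefficient, leaving the encoder free. It also covers codes that spend $\log\binom MK$ nats on a support of size $K$ and then code the nonzero values separately. This is because the entropies of the support indicators sum to at most $\log\binom MK+\log(M+1)$.

### 1.3 Related Work

Gish and Pierce [8] identified the high-rate loss $\frac12\log(\pi e/6)$ of entropy-coded scalar quantization. Classical results on optimal transforms [10, 12] assume that linear measurements are quantized individually. They do not cover an encoder that searches the lattice generated by an oblique basis. Lei, Hassani and Saeedi Bidokhti [14] found experimentally that trained transform codes with factorized entropy models do no better than scalar quantization on i.i.d. sources.

Goyal, Vetterli and Thao [9] studied quantized frame expansions and obtained coding gains at low rates. Later bounds valid for all frames [1, 13, 18] concern approximation with unquantized coefficients. Sparse regression codes reach the Gaussian rate–distortion function [22], but with $M/N\to\infty$. We know of no earlier sharp converse for frame codes with unrestricted encoders.

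The construction that attains (1) uses familiar ideas. Enlarging a scalar alphabet and selecting among its cosets underlies alphabet-constrained coding [5] and trellis-coded quantization [16]. The truncated Gaussian tradeoff appears in Forney and Wei's analysis of constellation expansion [7]. Our covering argument uses pairwise independence, as in [4]. The power of one extra vector is also seen in the theorem of Sloane, Vaishampayan and Costa [19] that projections of $\mathbb Z^{N+1}$ approximate every $N$-dimensional lattice up to similarity.

The principal new contribution is the converse. Its central inequality concerns a weighted form of Hadwiger's integral for the Wills functional [11]; see Mourtada [17] for the role of that functional in coding. The proof also uses the Zamir–Feder entropy inequality [23] and restricted invertibility [2, 20].

### 1.4 Preview of Results

Write $c=(\rho-1)R$. This is the rate that the surplus coefficients would carry if each had entropy $R$. Table 1 lists points of the curve $\Xi$, using the parameter $t$ of Section 2.

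| $t$ | $c$ (bits) | $\Xi(c)$ (bits) | Loss (dB) |
|---|---|---|---|
| 0 | 0 | 0.255 | 1.53 |
| 1 | 0.015 | 0.172 | 1.03 |
| 1.5 | 0.068 | 0.101 | 0.61 |
| 2 | 0.183 | 0.045 | 0.27 |
| 3 | 0.561 | 0.004 | 0.02 |

Table 1: Limiting loss of the best frame code relative to the Shannon bound.

An oblique basis can have rounder quantization cells than a cube. However, its coefficients are dependent, so coding them separately wastes rate. Section 3 gives the inequality that balances these two effects. Section 4 applies it to arbitrary frames and shows that an orthonormal basis with one added vector is asymptotically optimal.

## 2 Preliminary Computations

Put $k(u)=e^{-u^2/2}$ and $Z(t)=\int_{-t}^t k$. The density $k/Z(t)$ on $[-t,t]$ has a variance $\theta=\theta(t)$ that increases from 0 to 1. Its entropy is $\log Z+\theta/2$. Define $\Xi$ parametrically by
$$
c=\log(2t)-\log Z-\frac\theta2,\qquad
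\Xi(c)=\frac12\log(2\pi e\theta)-\log Z-\frac\theta2. \tag{2}
$$
These are the relative entropies of the truncated density from the uniform density on $[-t,t]$ and from the Gaussian density of variance $\theta$.

Rescaled to $[-1,1]$, the truncated density is an exponential tilt of the uniform one. Hence $c(t)$ increases strictly from 0 to $\infty$. Integration by parts gives $d\log Z/d\log t=1-\theta$, and so $\Xi'(c)=1-1/\theta<0$. The function $\Xi$ extends continuously to $[0,\infty]$ with the endpoint values stated above.

For fixed $t$ and $\theta=\theta(t)$, the same derivative formula shows that
$$
\kappa:=\sup_{u>0}(2u)^{\theta-1}Z(u)=(2t)^{\theta-1}Z(t). \tag{3}
$$
Substitution in (2) gives
$$
\Xi(c)=\frac12\log(2\pi\theta)-\frac{\log\kappa}{\theta}-\Big(\frac1\theta-1\Big)c. \tag{4}
$$

We use the standard properties of entropy in [3]. The Zamir–Feder inequality [23] states that every $m\times N$ matrix $A$ of rank $m$ satisfies
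$$
h(Ax)\ge mh_0+\tfrac12\log\det(AA^T). \tag{5}
$$

Let $P_V$ denote orthogonal projection onto a subspace $V$ of dimension $m$. Entropies of $V$-valued vectors are computed within $V$. Suppose that a function of a discrete variable $y$ approximates $P_Vx$ with expected squared error at most $Nd$. The Gaussian maximum entropy bound gives
$$
h(P_Vx\mid y)\le m\big(h_0-R(d)\big)+\frac m2\log\frac Nm. \tag{6}
$$
Together with (5), this yields
$$
H(y)\ge mR(d)-\frac m2\log\frac Nm\ge mR(d)-N. \tag{7}
$$
In particular, every code of distortion at most $D$ has $H(\alpha)\ge NR$.

For a real random variable $a$, we use the averaged entropy at scale $\tau$ (see [21]):
$$
H(a;\tau)=\int_0^1H(\lfloor a/\tau+b\rfloor)\,db=h(a+\tau u)-\log\tau,
$$
where $u$ is independent of $a$ and uniform on $[-\frac12,\frac12]$. If $a$ is finitely valued, this is continuous in $\tau$, equals $H(a)$ for small $\tau$, and tends to zero as $\tau\to\infty$.

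Finally, a small perturbation of the source cannot have much larger entropy.

**Lemma 1.** *For each $\beta>0$ there is a $\delta>0$, independent of $N$, with the following property. If $V$ has dimension $n\ge(1-\delta)N$ and a $V$-valued random vector $v$ satisfies $\mathbf E\|v-P_Vx\|^2\le\delta N$, then $h(v)\le nh_0+\beta N$.*

*Proof:* For a scalar $y$, the entropy $h(y)$ equals $\frac12\log2\pi+\frac12\mathbf Ey^2$ minus the relative entropy of $y$ from a standard Gaussian. Relative entropy is lower semicontinuous, so $\limsup h(y)\le h_0$ as $y\to x_1$ in mean square. It is also nonnegative, so $h(y)\le\frac12\log2\pi+1+\mathbf E(y-x_1)^2$. Thus there is a constant $A_\beta$ such that, for every $y$,
$$
h(y)\le h_0+\beta/2+A_\beta\mathbf E(y-x_1)^2.
$$
Add to $v$ an independent white Gaussian vector in $V^\perp$ with variance $1/(2\pi e)$ per dimension. The sum has entropy $h(v)$ and is within expected squared distance $3\delta N$ of $x$. Summing the scalar bound over its coordinates gives $h(v)\le N(h_0+\beta/2+3A_\beta\delta)$. Now take $\delta$ small. ∎

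## 3 Analysis of Oblique Bases

### 3.1 A Product Inequality

By a *correlation matrix* we mean a positive definite matrix with unit diagonal.

**Theorem 1.** *Let $\Sigma$ be an $n\times n$ correlation matrix, let $s>0$, and let $f_1,\dots,f_n:\mathbb R\to[0,\infty)$ be upper semicontinuous with compact support. Then*
$$
\int_{\mathbb R^n}\sup_{a\in\mathbb R^n}\Big[e^{-(z-a)^T\Sigma^{-1}(z-a)/2s}\prod_{i=1}^nf_i(a_i)\Big]dz
\le\prod_{i=1}^n\int_{\mathbb R}\sup_{a\in\mathbb R}\big[e^{-(z-a)^2/2s}f_i(a)\big]dz. \tag{8}
$$

*Proof:* See Appendix A.

Equality holds when $\Sigma=I$. Every other correlation matrix has eigenvalues on both sides of one, so (8) does not follow from a pointwise comparison. In our application, $\Sigma$ is the Gram matrix of the normalized dual basis, and the quadratic form is the squared reconstruction error.

### 3.2 Consequence for Lattice Quantizers

The geometric content is clearest for uniform alphabets.

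**Corollary 1.** *Let $\Lambda\subset\mathbb R^n$ be a lattice, and let $w_1,\dots,w_n$ be linearly independent vectors of its dual. If $y$ is uniform on $\mathbb R^n/\Lambda$, then*
$$
\mathbf E\operatorname{dist}(y,\Lambda)^2\ge\frac1{12}\sum_{i=1}^n\frac1{\|w_i\|^2}.
$$
*Equality holds when the $w_i$ form an orthogonal basis of the dual lattice.*

*Proof:* Enlarging $\Lambda$ only reduces distances, so assume that the $w_i$ generate the dual. Let $\Sigma$ be the Gram matrix of the vectors $w_i/\|w_i\|$, and let $f_i$ be the indicator of $\{1,\dots,L\}/\|w_i\|$. Divide (8) by $\prod_i(L/\|w_i\|)$ and let $L\to\infty$ to get
$$
\mathbf E\,e^{-\operatorname{dist}(y,\Lambda)^2/2s}\le\prod_i\int_{-1/2}^{1/2}e^{-u^2/(2s\|w_i\|^2)}du.
$$
Compare the terms of order $1/s$ as $s\to\infty$. ∎

For a white Gaussian source and a fine lattice, the entropy of the integer coordinate $\langle w_i,\hat x\rangle$ depends asymptotically only on $\|w_i\|$. The corollary thus says that a rectangular lattice minimizes the distortion for given coordinate entropies.

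### 3.3 Bound on Entropy

For general alphabets we need an entropy form of Theorem 1.

**Lemma 2.** *Let $\Sigma$ be a correlation matrix, and let $\theta,\kappa$ be as in (3). Let $a\in\mathbb R^n$ be finitely valued, with each component confined to an interval of length $\tau$. For every $s>0$ and every random vector $z$ with a density and finite second moment,*
$$
h(z)\le\theta\sum_iH(a_i)+\frac{\mathbf E(z-a)^T\Sigma^{-1}(z-a)}{2s}
+n\log\Big(\kappa s^{\theta/2}\tau^{1-\theta}+\sqrt{2\pi s}\Big).
$$

*Proof:* Take $f_i=p_i^\theta$ in (8), where $p_i$ is the probability mass function of $a_i$. In the $i$th factor on the right, the region outside the confining interval contributes at most $\sqrt{2\pi s}$.

Partition the interval according to the maximizing value $b$, and let $\ell_b$ be the measure of the corresponding part. By symmetric rearrangement and (3), that part contributes at most $\kappa s^{\theta/2}p_i(b)^\theta\ell_b^{1-\theta}$. Hölder's inequality bounds the sum over $b$ by $\kappa s^{\theta/2}\tau^{1-\theta}$.

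Let $G$ be the integrand on the left of (8). Nonnegativity of relative entropy gives $h(z)\le-\mathbf E\log G(z)+\log\int G$. To finish, bound the supremum defining $G(z)$ below by its value at the random vector $a$. ∎

## 4 High-Rate Frame Analysis

### 4.1 Lower Bound for All Frames

**Theorem 2.** *Fix $c>0$. Every sequence of frame codes with distortions at most $D\to0$ and with $(M-N)R\le cN$ satisfies*
$$
\frac1N\sum_iH(\alpha_i)\ge R+\Xi(c)-o(1).
$$
*The dimension $N$ may depend on $D$ in any way.*

*Proof:* See Appendix B.

The proof first shows that an efficient code contains a well-conditioned system of almost $N$ vectors. The other vectors are either projected out or have their coefficients revealed. Revealing them gives at most about $cN$ nats of information about the remaining part of the source. Lemma 2 limits what this information can save.

### 4.2 A Basis and One More Vector

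**Theorem 3.** *Fix $c>0$ and let $N=\lceil R/c\rceil$. As $D\to0$, there are frame codes with distortion at most $D$ and rate at most $R+\Xi(c)+o(1)$ whose frame consists of the standard basis of $\mathbb R^N$ and one further vector.*

*Proof:* See Appendix C.

Multiples of the added vector provide about $e^{cN}$ translates of a cubic lattice, and the encoder chooses the best one.

### 4.3 The Exact Tradeoff

**Theorem 4.** *For every source as in Section 1.1,*
$$
\lim_{D\to0}\ \sup_{\rho\ge1}\ \Big|\mathcal R(D,\rho)-R-\Xi\big((\rho-1)R\big)\Big|=0.
$$

*Proof:* It suffices to treat sequences with $D\to0$ and $(\rho-1)R\to c_*\in[0,\infty]$. For the lower bound, apply Theorem 2 with any $c>c_*$, or use $H(\alpha)\ge NR$ if $c_*=\infty$.

For the upper bound, apply Theorem 3 with any $c\in(0,c_*)$. Its redundancy is at most $1+c/R$, which is eventually at most $\rho$. If $c_*=0$, use the scalar quantizer at the end of Appendix C. Continuity of $\Xi$ completes the proof. ∎

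The assumption of identically distributed components cannot be dropped. Take two independent Gaussian components with variances 3 and 1. Their coordinates in the basis $(\sqrt3,\pm1)/\sqrt2$ are independent, and this basis generates a hexagonal lattice. Nearest-point encoding therefore beats scalar quantization at high rate with no redundancy.

Theorem 4 does not determine $\mathcal R(D,\rho)$ at a fixed distortion, and it places no limit on encoding complexity.

## A Proof of Theorem 1

By scaling, take $s=1$. For a nonnegative function $g$ on a Euclidean space, write
$$
W(g)=\int\sup_y\big[g(y)e^{-\|z-y\|^2/2}\big]\,dz.
$$
Define $J(u)=\frac12\int|u+y|k(y)\,dy$. Then $J(0)=1$, $J'(u)=\int_0^uk$ and $J''=k$. Two lemmas establish the one-dimensional inequality from which the theorem follows.

**Lemma 3.** *For all real $u,v$,*
$$
J(u+v)\le J(u)J(v)+uJ'(v)+vJ'(u)-uv.
$$

*Proof:* The right side minus the left side vanishes on both coordinate axes. Its mixed second derivative is
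$$
J'(u)J'(v)-\big(1-k(u)\big)\big(1-k(v)\big)+\big[k(u)k(v)-k(u+v)\big]. \tag{9}
$$
It is enough to show that (9) has the sign of $uv$. The bracket has that sign because $k(u+v)=k(u)k(v)e^{-uv}$. If $uv<0$, the other two terms are nonpositive as well.

If $uv>0$, use $|J'(u)|\ge1-k(u)$. For $u\ge0$, the difference between these two quantities is $\int_0^u(1-y)k(y)\,dy$. It increases on $[0,1]$ and then decreases to $\sqrt{\pi/2}-1>0$. ∎

**Lemma 4.** *If $f,g:\mathbb R\to[0,\infty)$ are upper semicontinuous with compact support, then*
$$
\int_{\mathbb R}W\big(g(\cdot)f(\cdot-b)\big)\,db\le W(g)W(f).
$$

*Proof:* Let $p$ be a bounded, positive $C^1$ function. The function $a\mapsto p(a)k(z-a)$ vanishes at infinity, so its maximum is at most half its total variation. Integrating over $z$ gives
$$
W(p)\le\frac12\iint|p'(a)+(z-a)p(a)|\,k(z-a)\,dz\,da=\int p\,J(p'/p). \tag{10}
$$
Equality holds if $a\mapsto p(a)k(z-a)$ is log-concave for every $z$.

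We next majorize $f$ by a function for which equality holds. We may assume that neither $f$ nor $g$ is identically zero. The function
$$
\phi(z)=\sup_a\big[az-a^2/2+\log f(a)\big]
$$
is finite and convex, and $\phi(z)\le A+L|z|$ for some constants $A,L$. For $0<\epsilon<1$, put
$$
\phi_\epsilon(a)=\sup_z\big[az-\phi(z)-\epsilon z^2/2\big],\qquad
f_\epsilon(a)=e^{a^2/2-\phi_\epsilon(a)}.
$$
Then $f_\epsilon\ge f$. As the conjugate of a strongly convex function, $\phi_\epsilon$ is convex with a Lipschitz derivative. Also $\phi_\epsilon(a)\ge(|a|-L)_+^2/(2\epsilon)-A$. Hence $f_\epsilon$ has Gaussian decay, its logarithmic derivative grows at most linearly, and it gives equality in (10). By convex duality and dominated convergence,
$$
W(f_\epsilon)=\int e^{\phi(z)-(1-\epsilon)z^2/2}dz\longrightarrow W(f)\qquad\text{as }\epsilon\to0.
$$

Construct $g_\epsilon$ in the same way, and set $u=g_\epsilon'/g_\epsilon$ and $v=f_\epsilon'/f_\epsilon$. By (10),
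$$
\int W\big(g(\cdot)f(\cdot-b)\big)\,db\le\iint g_\epsilon(a)f_\epsilon(a')\,J\big(u(a)+v(a')\big)\,da\,da'.
$$
Apply Lemma 3. Its last three terms integrate to zero because $\int g_\epsilon u=\int f_\epsilon v=0$. Its first term integrates to $W(g_\epsilon)W(f_\epsilon)$. Let $\epsilon\to0$. ∎

*Proof of Theorem:* Let $g\ge0$ be upper semicontinuous with compact support in $\mathbb R^n$, and let $\psi$ be a unit vector. For $z'\perp\psi$, define
$$
g_{z'}(a)=\sup_{y'\perp\psi}g(y'+a\psi)e^{-\|z'-y'\|^2/2}.
$$
Then $W(g)=\int_{\psi^\perp}W(g_{z'})\,dz'$. Applying Lemma 4 to each $g_{z'}$ gives
$$
\int_{\mathbb R}W\big(g(\cdot)f(\langle\psi,\cdot\rangle-b)\big)\,db\le W(g)W(f). \tag{11}
$$

Write $\Sigma=\Psi\Psi^T$ with $\Psi$ square. Its rows $\psi_i$ are unit vectors. Put $G(y)=\prod_if_i(\langle\psi_i,y\rangle)$, and let $g$ be the indicator of the ball $\mathcal B_L$ of radius $L$. Applying (11) once for each $i$ yields
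$$
\int_{\mathbb R^n}W\big(g(\cdot)G(\cdot-\Psi^{-1}b)\big)\,db\le W(g)\prod_iW(f_i).
$$
If $G$ is supported in $\mathcal B_{L_0}$, the integrand equals $W(G)$ for all $b\in\Psi\mathcal B_{L-L_0}$. Also, $W(g)/\operatorname{vol}\mathcal B_{L-L_0}\to1$ as $L\to\infty$. Therefore $|\det\Psi|\,W(G)\le\prod_iW(f_i)$, which is (8) after a change of variables by $\Psi$. ∎

## B Proof of Theorem 2

We use the restricted invertibility theorem in the following form [20, Theorem 2]. If a $d\times p$ matrix has orthonormal rows and $0<\epsilon<1$, then it has at least $\lfloor(1-\epsilon)^2d\rfloor$ columns whose Gram matrix has all eigenvalues at least $\epsilon^2d/p$.

### B.1 Reductions

We may assume that $\alpha$ is finitely valued. Indeed, setting it to zero outside a large finite set increases the rate and distortion by arbitrarily small amounts.

By appending zero vectors, assume $r:=M-N\ge0$. By taking direct sums of copies of each code, assume $N\to\infty$. Then $r\le cN/R=o(N)$, and eventually $M\le2N$.

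Write $H_i=H(\alpha_i)$. Since $\Xi<1$, we may also assume
$$
NR\le H(\alpha)\le\sum_iH_i\le N(R+1). \tag{12}
$$

For a set $S$ of indices, let $V_S$ be the span of $\{\varphi_i:i\in S\}$. The projection of $\hat x$ onto $V_S^\perp$ is a function of $\alpha_{S^c}$. Thus (7) gives $\sum_{i\notin S}H_i\ge(N-|S|)R-N$. Taking $S=\{i:H_i>R\}$ shows that $\sum_i(H_i-R)_+\le2N$. Since $\sum_i(H_i-R)\ge-rR\ge-cN$, we obtain
$$
\sum_i|H_i-R|\le(c+4)N. \tag{13}
$$

Fix a small $\epsilon>0$. Below, $o(N)$ refers to $D\to0$ with $\epsilon$ fixed. The notation $A\gtrsim A'$ means
$$
\liminf_{\epsilon\to0}\ \liminf_{D\to0}\ (A-A')/N\ge0.
$$

### B.2 Singular Values of an Efficient Frame

Set $K=5/\epsilon$. For each $i$ with $H_i>K$, rescale $\alpha_i$ and $\varphi_i$ reciprocally so that $H(\alpha_i;1)=K$. This changes neither rate nor distortion. Now $H(\alpha_i;1)\le K$ for all $i$, and by (13) equality holds for all but $o(N)$ indices.

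Let $m(\delta)$ be the number of eigenvalues of $\Phi\Phi^T$ below $\delta^2$.

**Lemma 5.** *With this scaling:*

*(a) $m(D^{1/4})=o(N)$, and there is a $\delta_0>0$, independent of $D$, such that eventually $m(\delta_0)\le\epsilon N$.*

*(b) Eventually, at most $\epsilon N$ singular values of $\Phi$ exceed one.*

*Proof:* (a) Choose shifts $b_i\in[0,1)$ so that $q_i=\lfloor\alpha_i+b_i\rfloor$ has entropy at most $K$. Then $H(q)\le2KN$ and $\|q-\alpha\|^2\le2N$.

For $\delta\ge\sqrt D$, let $V$ be the span of the eigenvectors counted by $m(\delta)$. Since $\|P_V\Phi\|\le\delta$, we have $\mathbf E\|P_V(x-\Phi q)\|^2\le9\delta^2N$. By (7),
$$
m(\delta)\,R(9\delta^2)\le(2K+1)N.
$$
Both claims follow because $R(9\delta^2)\to\infty$ as $\delta\to0$.

(b) Suppose that $m\ge1$ singular values exceed one. Let $Q$ be the $m\times M$ matrix whose rows are the corresponding orthonormal right singular vectors. Then $\mathbf E\|Q\alpha\|^2\le\mathbf E\|\hat x\|^2\le4N$. By the Cauchy–Binet formula, some set $S$ of $m$ columns satisfies $|\det Q_S|\ge\binom Mm^{-1/2}\ge2^{-N}$.

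Let $u$ be independent of $\alpha$ and uniform on $[-\frac12,\frac12]^S$. Since $m\le N$,
$$
h(\alpha_S+u\mid\alpha_{S^c})\le h(Q\alpha+Q_Su)+N\log2
\le\frac m2\log\frac{10\pi eN}m+N\log2\le3N.
$$
By (12), the relative entropy of $\alpha$ from the product of its marginals is at most $N$. Adding independent noise to the coordinates in $S$ cannot increase it. Hence
$$
\sum_{i\in S}H(\alpha_i;1)-h(\alpha_S+u\mid\alpha_{S^c})\le N.
$$
It follows that $(m-o(N))K\le4N$, which proves (b). ∎

### B.3 Selection of a Well-Conditioned System

For an index set $C$, let $\Phi^C$ have columns $P_{V_C^\perp}\varphi_i$, $i\notin C$. By Lemma 5, its Gram matrix has at most $\epsilon N$ eigenvalues above one.

The matrix $\Phi^C(\Phi^C)^T$ is the compression of $\Phi\Phi^T$ to $V_C^\perp$. It therefore has at least $N-|C|-m(\delta)$ eigenvalues of size at least $\delta^2$. Consequently,
$$
(\Phi^C)^T\Phi^C\text{ has at most }r+m(\delta)\text{ eigenvalues below }\delta^2. \tag{14}
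$$
Both counts also hold for principal submatrices, by interlacing.

We apply the following selection rule twice. Suppose that $p\in[N/2,2N]$ vectors have a Gram matrix with at most $2\epsilon N$ eigenvalues below $\delta^2$. Then we can discard at most $7\epsilon N$ vectors so that the remaining Gram matrix has all eigenvalues at least $\epsilon^2\delta^2/2$. To see this, note that the original Gram matrix dominates $\delta^2Q^TQ$, where $Q$ has at least $p-2\epsilon N$ orthonormal rows. Then apply restricted invertibility to $Q$.

Define
$$
C_0=\{i:H_i>R+\epsilon^{-1/2}\},\qquad F_0=\{i:H_i<R-\epsilon^{-1/2}\},
$$
and let $B_0$ contain the other indices. By (13), $|C_0|+|F_0|\le(c+4)\sqrt\epsilon N$.

First apply the selection rule, with $\delta=\delta_0$, to the columns of $\Phi^{C_0}$ indexed by $B_0$. Let $B_1$ be the retained set, and let $\{\psi_i\}_{i\in B_1}$ be the dual basis of the retained columns within their span. Its Gram matrix is the inverse of theirs. It thus has norm at most $2/(\epsilon\delta_0)^2$ and at most $\epsilon N$ eigenvalues below one.

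Next apply the rule, with $\delta=1$, to these dual vectors. Let $B\subset B_1$ be the retained set, and put
$$
n=|B|,\qquad C=C_0\cup(B_1\setminus B),\qquad F=F_0\cup(B_0\setminus B_1).
$$
The sets $B,C,F$ partition the indices. We have $0\le N-n=O(\sqrt\epsilon)N$, and
$$
\sum_{i\in C}(H_i-R)\ge-7\sqrt\epsilon N,\qquad
\sum_{i\in F}(H_i-R)\le7\sqrt\epsilon N.
$$
Define $\Gamma=\sum_{i\in F}H_i-(|F|-r)R$. Using $n+|C|+|F|=N+r$, we get
$$
\Gamma\lesssim cN,\qquad \sum_{i\notin B}H_i\gtrsim(N-n)R+\Gamma. \tag{15}
$$

For $i\in B$, the vector $\psi_i$ lies in $V_{B\cup C}$ and satisfies $\langle\psi_i,\varphi_j\rangle=\mathbf 1\{i=j\}$ for all $j\in B\cup C$. Let $\Psi$ be the $n\times N$ matrix with these rows, let $U$ be their span, and put $U'=V_{B\cup C}^\perp$. Then $\mathbb R^N=V_C\oplus U\oplus U'$ orthogonally, and
$$
\Psi\hat x=\alpha_B+w, \tag{16}
$$
where $w$ is a function of $\alpha_F$.

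We also need a description of $\alpha_B$ in terms of the source:
$$
\alpha_B=Tx+\eta+e. \tag{17}
$$
Here $T$ is a fixed matrix with $TT^T\succeq\Psi\Psi^T$, the vector $\eta$ lies in a fixed subspace $\mathcal E$ of dimension $o(N)$, and $\mathbf E\|e\|^2=o(N)$.

To prove (17), form the truncated pseudoinverse of $\Phi^C$ that inverts only singular values of size at least $D^{1/4}$. Let $T_0$ consist of its rows in $B$. Let $\mathcal E$ be the span of the omitted right singular vectors, including the kernel, restricted to the coordinates in $B$. By (14) and Lemma 5, $\dim\mathcal E=o(N)$. For every coefficient vector $a$,
$$
a_B-T_0\Phi^Ca\in\mathcal E.
$$
Since $T_0$ vanishes on $V_C$, this gives $\alpha_B-T_0\hat x\in\mathcal E$.

Every $y\in U$ equals $\Phi^Ca$ with $a_B=\Psi y$ and $a_F=0$. Hence $(\Psi-T_0)y\in\mathcal E$ as well. Now take
$$
T=\Psi+T_0(I-P_U),\qquad e=T_0(\hat x-x).
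$$
Then $T-T_0=(\Psi-T_0)P_U$ has range in $\mathcal E$. Also $TT^T=\Psi\Psi^T+T_0(I-P_U)T_0^T$ and $\mathbf E\|e\|^2\le N\sqrt D$. This proves (17).

Finally, rescale the coordinates in $B$ so that each $\psi_i$ is a unit vector. The scale factors are bounded above and below independently of $D$, so (16) and (17) remain valid. Now $\Sigma=\Psi\Psi^T$ is a correlation matrix. Its eigenvalues lie in $[1/\lambda,\lambda]$ for some $\lambda$ that depends on $\epsilon$ but not on $D$. Fix $\tau=\sqrt{\epsilon/\lambda}$.

### B.4 Coarse Entropy of the Coefficients

**Lemma 6.** $\displaystyle\sum_{i\in B}H(\alpha_i;\tau)\ge n(h_0-\log\tau)-o(N)$.

*Proof:* We first replace $\alpha_B$ by $a=Tx+\eta$. For each shift $b$, put $\nu_i=\lfloor\alpha_i/\tau+b\rfloor-\lfloor a_i/\tau+b\rfloor$. For every $\beta>0$, the entropies of the two quantized variables differ by at most
$$
H(\nu_i)\le\beta\,\mathbf E|\nu_i|+\log\sum_{j\in\mathbb Z}e^{-\beta|j|}.
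$$
We have $\int_0^1|\nu_i|\,db=|e_i|/\tau$ and $\sum_i\mathbf E|e_i|=o(N)$. Since $\beta$ can be arbitrarily large, the replacement changes the sum in the lemma by $o(N)$.

Fix $S\subset B$. Let $Q$ have orthonormal rows spanning the orthogonal complement in $\mathbb R^S$ of the restriction of $\mathcal E$. It has $|S|-\ell$ rows, where $\ell\le\dim\mathcal E$. Let $u$ be independent of everything else and uniform on $[-\frac12,\frac12]^S$. Write $T_S$ for the rows of $T$ in $S$. Subadditivity and data processing give
$$
\sum_{i\in S}H(a_i;\tau)\ge I(a_S;a_S+\tau u)
\ge I\big(a_S;Q(a_S+\tau u)\big)\ge h(QT_Sx)-h(\tau Qu).
$$
Let $\Sigma_S$ be the principal submatrix of $\Sigma$ on $S$. By (5) and interlacing,
$$
h(QT_Sx)\ge(|S|-\ell)h_0+\tfrac12\log\det\Sigma_S-\tfrac\ell2\log\lambda.
$$
The volume of the image of the unit cube under $Q$ is the sum of the absolute values of the maximal minors of $Q$. By Cauchy–Schwarz and Cauchy–Binet, $h(Qu)\le\frac12\log\binom{|S|}\ell=o(N)$. Thus, uniformly in $S$,
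$$
\sum_{i\in S}H(a_i;\tau)\ge|S|(h_0-\log\tau)+\tfrac12\log\det\Sigma_S-o(N). \tag{18}
$$

For $y\ge1/\lambda$ we have $\log y\ge y-1-\lambda(y-1)^2$. As $\Sigma_S$ has unit diagonal, this gives
$$
\log\det\Sigma_S\ge-\lambda\sum_{i,j\in S,\ i\ne j}\Sigma_{ij}^2.
$$
Assign the elements of $B$ independently and uniformly to $p$ parts. Since $\operatorname{tr}\Sigma^2\le\lambda n$, some assignment satisfies $\sum_S\log\det\Sigma_S\ge-\lambda^2n/p$. Sum (18) over its parts. Let $D\to0$, and then let $p\to\infty$. ∎

### B.5 Completion of the Proof

For $i\in B$, choose $b_i$ so that $q_i=\lfloor\alpha_i/\tau+b_i\rfloor$ has entropy at least $H(\alpha_i;\tau)$. Put $z=\Psi x-w$. We bound $h(z\mid q,\alpha_F)$ from both sides.

For the lower bound, let $m=\dim U'$, so that $|F|-r\le m\le N-n$. The vector $P_{U'}\hat x$ is a function of $\alpha_F$. By (5) and (6),
$$
\begin{aligned}
h(P_Ux\mid\alpha_F)&\ge h(P_{U\oplus U'}x)-H(\alpha_F)-h(P_{U'}x\mid\alpha_F)\\
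&\ge nh_0-\sum_{i\in F}H_i+mR-\frac m2\log\frac Nm\\
&\gtrsim nh_0-\Gamma.
\end{aligned} \tag{19}
$$

Draw $\tilde\alpha$ uniformly from the cube of side $\tau$ indexed by $q$, using independent randomness. Define $v\in U$ by $\Psi v=\tilde\alpha+w$. By (16), $\|v-P_U\hat x\|^2\le\lambda n\tau^2\le\epsilon N$. Lemma 1 therefore gives $h(v)\lesssim nh_0$. It follows that
$$
H(q\mid\alpha_F)+n\log\tau=h(\tilde\alpha\mid\alpha_F)
\lesssim nh_0+\tfrac12\log\det\Sigma. \tag{20}
$$
Also $h(z\mid\alpha_F)=h(P_Ux\mid\alpha_F)+\frac12\log\det\Sigma$. Combining this with (19) and (20), the determinants cancel:
$$
h(z\mid q,\alpha_F)\ge h(z\mid\alpha_F)-H(q\mid\alpha_F)\gtrsim n\log\tau-\Gamma. \tag{21}
$$

For the upper bound, let $\theta,\kappa$ correspond to $c$, and take $s=D/\theta$. Given $(q,\alpha_F)$, each $\alpha_i$ with $i\in B$ lies in an interval of length $\tau$. By Lemma 6,
$$
\sum_{i\in B}H(\alpha_i\mid q,\alpha_F)\le\sum_{i\in B}\big(H_i-H(q_i)\big)
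\le\sum_{i\in B}H_i-n(h_0-\log\tau)+o(N).
$$
By (16),
$$
\mathbf E(z-\alpha_B)^T\Sigma^{-1}(z-\alpha_B)=\mathbf E\|P_U(x-\hat x)\|^2\le ND.
$$
Apply Lemma 2 conditionally and average. Since $\theta<1$ and $\tau$ is fixed, the term $\sqrt{2\pi s}$ is negligible as $D\to0$. We obtain
$$
h(z\mid q,\alpha_F)\le\theta\sum_{i\in B}H_i-\theta nh_0+n\log\tau+\frac{\theta N}2
+n\log\kappa+\frac{\theta n}2\log\frac D\theta+o(N).
$$

On comparison with (21), the terms $n\log\tau$ cancel. The definition of $R$ then gives
$$
\sum_{i\in B}H_i\gtrsim nR+N\Big[\frac12\log(2\pi\theta)-\frac{\log\kappa}\theta\Big]-\frac\Gamma\theta.
$$
Add the second inequality in (15), and then use the first:
$$
\sum_iH_i\gtrsim NR+N\Big[\frac12\log(2\pi\theta)-\frac{\log\kappa}\theta-\Big(\frac1\theta-1\Big)c\Big].
$$
By (4), the bracket equals $\Xi(c)$. Neither side depends on $\epsilon$, so the theorem follows. ∎

## C Proof of Theorem 3

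Choose $t$ and $c_1$ with $c(t)<c_1<c$, and fix $\epsilon>0$. Put
$$
\mu=\frac{\theta(t)}{4t^2},\qquad L=\lceil e^{c_1N}\rceil,\qquad\Delta^2=\frac D{\mu+2\epsilon}.
$$
Let $p$ be the volume of
$$
\mathcal A=\big\{u\in[-\tfrac12,\tfrac12)^N:\|u\|^2\le N(\mu+\epsilon)\big\}.
$$
The density $(2t/Z(t))e^{-2t^2u^2}$ on $[-\frac12,\frac12)$ has second moment $\mu$. For each $\delta\in(0,\epsilon)$, its $N$-fold product gives probability tending to one to the shell $\big|\|u\|^2/N-\mu\big|\le\delta$. On this shell the product density is at most $e^{N(c(t)+2t^2\delta)}$. Hence $p\ge e^{-N(c(t)+o(1))}$, and $Lp\to\infty$.

Take $b$ and $g$ independent and uniform on $[0,1)^N$. For $j=1,\dots,L$, let $u_j\in[-\frac12,\frac12)^N$ represent $x/\Delta-b-jg$ modulo $\mathbb Z^N$. For fixed $x$, the $u_j$ are uniform and pairwise independent. Indeed, $u_j$ is independent of $g$, and $(j-j')g$ is uniform modulo $\mathbb Z^N$ when $j\ne j'$.

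By Chebyshev's inequality, the probability that no $u_j$ lies in $\mathcal A$ is at most $1/(Lp)$. Since $\|u_j\|^2\le N/4$ always, for small $D$ there are fixed $b,g$ with
$$
\mathbf E\min_j\|u_j\|^2\le N(\mu+2\epsilon).
$$

Use the frame consisting of the standard basis $e_1,\dots,e_N$ and the vector $\Delta g$. The encoder chooses a minimizing $j$ and writes
$$
\hat x=x-\Delta u_j=j\Delta g+\sum_{i=1}^N\alpha_ie_i,\qquad\alpha_i\in\Delta(b_i+\mathbb Z).
$$
The distortion is at most $D$, and the coefficient $j$ has entropy at most $\log L$.

For the other coefficients, $|\alpha_i-x_i|\le\Delta(L+1)$. This tends to zero because $\Delta=O(e^{-R})$ and $L=O(e^{c_1R/c})$. With $u$ independent and uniform on $[-\frac12,\frac12]$, Lemma 1 in dimension one gives, uniformly in $i$,
$$
H(\alpha_i)=h(\alpha_i+\Delta u)-\log\Delta\le h_0-\log\Delta+o(1). \tag{22}
$$
The rate is therefore at most
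$$
R+\tfrac12\log\big(2\pi e(\mu+2\epsilon)\big)+c_1+o(1).
$$
By (2), $\frac12\log(2\pi e\mu)+c(t)=\Xi(c(t))$. Letting $\epsilon\to0$ and $c(t)\to c$ proves the theorem. ∎

For the endpoint used in Theorem 4, take $N=M=1$ and a uniform quantizer of step $\Delta=\sqrt{12D}$. Averaging over its offset shows that some offset gives distortion at most $D$. As in (22), its rate is at most $R+\frac12\log(\pi e/6)+o(1)$.
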